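# The Least Algebraic Degree of a Plane Region with Prescribed Topological Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-algebraic sets are a standard finite representation of plane regions in spatial databases and spatial reasoning. This paper determines, up to an absolute constant factor, the least degree in which the topological structure of a bounded region can be represented. Holes and islands are unrestricted, and any number of boundary arcs may meet at a point.

For a nonempty bounded semi-algebraic region $A$, let $P_h$ be the largest number of nodes of its link graph with pairwise distances at least $h$. Put
$$\kappa=\max_{h\ge1}h\sqrt{P_h-1}+\Big(\sum_p \mathrm{val}(p)^2\Big)^{1/2},$$
where the sum runs over the points at which $\mathrm{val}(p)\ge3$ boundary arcs meet. Every nonzero polynomial vanishing on $\partial A$ has degree at least $\kappa/42$. Conversely, a homeomorphism of the plane takes $A$ to a set $\{f\le0\}$ with $\deg f=O(\kappa)$. The same formula gives, up to a constant factor, the least degree of a curve containing a copy of a given plane graph whose valences are at least two.

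## 1. Introduction

Qualitative spatial reasoning describes a region by properties that survive continuous deformation. A computer stores the region by a finite formula, typically a Boolean combination of polynomial inequalities [4, 14]. Li [10] studied the internal topological structure of such regions and introduced the *link graph*. Its nodes are the components of the interior and of the exterior, and two nodes are linked when their boundaries share an arc. Unlike the tree model of Worboys and Bofakos [20], it records how holes cut a region into pieces that touch at isolated points.

This paper asks how the two descriptions constrain each other: *what degree is needed to define a region with a given topological structure?*

For smooth boundaries this is a form of the first part of Hilbert's sixteenth problem, whose exact solution is known only in small degrees. For a curve with $N$ double points, no other singularities and $K$ components, Santos [15] showed that degree $2N+2K$ suffices. This is optimal in the worst case, but it can be far too large for a particular curve: a grid with $N$ crossings lies on $O(\sqrt N)$ lines.

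We give a formula that is correct within a constant factor for every structure, with singular points of any valence. It has two terms. The first measures how many mutually distant nodes the link graph has at each scale. The second measures the points where many arcs meet. Their sum $\kappa$ is defined for every plane graph in Section 2.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every nonempty bounded semi-algebraic region $A$.*

1. *Every nonzero polynomial that vanishes on the image of $\partial A$ under a homeomorphism of the plane has degree at least $\kappa(\partial A)/42$.*
2. *There are a polynomial $f$ of degree at most $C\kappa(\partial A)$ and a homeomorphism of the plane taking $A$ to $\{f\le0\}$ and $\partial A$ to $\{f=0\}$.*

The boundaries of several regions together form a plane graph, so the next result covers whole maps.

**Theorem 2.** *Let $H$ be a nonempty finite plane graph in which every vertex has valence at least two. The least degree of a real algebraic curve containing the image of $H$ under some homeomorphism of the plane lies between $\kappa(H)/42$ and $C\kappa(H)$, where $C$ is an absolute constant.*

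The main difficulty is in the upper bound. A graph can be as complicated as $\kappa$ allows at about $\log\kappa$ different scales simultaneously, so the scales cannot be paid for separately. We build the curve by repeated doubling. Each step doubles both the degree and the number of parallel arcs, and creates new structure at the current scale at no further cost in degree.

Section 2 fixes the notation, and Section 3 proves the lower bounds. Section 4 decomposes a plane graph into a hierarchy of discs. Section 5 develops the doubling operation, and Section 6 combines the two to prove the upper bounds. Section 7 discusses consequences and related works.

## 2. Backgrounds

### 2.1 Regions, Plane Graphs and Link Graphs

A *region* is a subset of $\mathbb R^2$ that equals the closure of its interior. Our regions are nonempty, bounded and semi-algebraic. Two sets are *equivalent* if a homeomorphism of the plane maps one onto the other. Polynomials are real unless we say otherwise, and constants in $O(\cdot)$ are absolute.

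A *plane graph* $H$ is a finite graph embedded in $\mathbb R^2$ with piecewise smooth edges. Loops and parallel edges are allowed. The *valence* $\mathrm{val}(v)$ is the number of half-edges at $v$. The boundary of a region is a plane graph with positive even valences.

The *cells* of $H$ are the components of $\mathbb R^2\setminus H$. The *link graph* of $H$ has the cells as nodes, two being adjacent if they share an edge. For $H=\partial A$ this is the link graph of [10], with directions ignored. Distances between cells are measured in this graph.

**Definition 1.** For an integer $h\ge1$, let $P_h(H)$ be the largest number of cells with pairwise distances at least $h$. Put
$$\rho(H)=\max_{h\ge1}h\sqrt{P_h(H)-1},\qquad \sigma(H)=\Big(\sum_{\mathrm{val}(v)\ge3}\mathrm{val}(v)^2\Big)^{1/2},$$
and $\kappa(H)=\rho(H)+\sigma(H)$.

Taking $h=1$ shows that $H$ has at most $\rho(H)^2$ bounded cells.

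Both terms are needed. For $k$ concentric circles, $\rho=k$ and $\sigma=0$. For $k\ge2$ petals meeting at one point, $\rho\le2\sqrt k$ and $\sigma=2k$.

### 2.2 Facts on Algebraic Curves

Besides the theorems of Bézout and Borsuk–Ulam, we use the following classical results.

**(F1)** *Arnold's inequalities* [3, 17]. A nonsingular real projective plane curve of degree $2k$ has at most $(k-1)(k-2)+1$ ovals that enclose another oval.

**(F2)** *Interpolation on a complete intersection* [7]. Let $F,F'$ be coprime polynomials of degree $e$. Analytic germs given at finitely many points can be matched, modulo the local ideals $(F,F')$, by one polynomial of degree at most $2e-2$.

**(F3)** *Witt's theorem* [19]. Let $X$ be a smooth projective real curve, irreducible over $\mathbb C$. Remove finitely many points from $X(\mathbb R)$ and give each remaining component a sign. Some real rational function has these signs at all but finitely many points.

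**(F4)** *Adjoints and Riemann–Roch* [2]. Let $X$, of genus $g$, be the normalization of an irreducible plane curve of degree $e$. Let $L$ be the divisor at infinity and $E$ the conductor divisor. Then $\deg E=(e-1)(e-2)-2g$. The divisor $E$ lies over the singular points, and has coefficient $m-1$ on each branch of an ordinary $m$-fold point. A rational function $\varphi$ with $\operatorname{div}\varphi+nL\ge E$ is the restriction of a polynomial of degree at most $n$. Complete linear systems of degree at least $2g$ have no base points.

## 3. The Necessity Theorem

The lower bounds in Theorems 1 and 2 follow from the next result, since $\kappa$ is invariant under equivalence.

**Theorem 3.** *If a nonzero polynomial $f$ of degree $d$ vanishes on a plane graph $H$, then $\sigma(H)\le3d$ and $\rho(H)\le39d$.*

*Proof.* We may assume that $f$ is square-free. A vertex $v$ of valence at least three is a singular point of multiplicity $m\ge\mathrm{val}(v)/2$, so $\mathrm{val}(v)^2\le8m(m-1)$. Intersecting $f=0$ with a generic polar curve gives $\sum m(m-1)\le d(d-1)$. Hence $\sigma(H)\le3d$.

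In every bounded cell, $f$ has a nonzero extremum. Local extrema persist under a small generic perturbation, after which there are at most $(d-1)^2$ critical points. So $H$ has at most $d^2$ bounded cells.

Fix $h$, and put $n=P_h(H)-1$ and $s=\lfloor h/8\rfloor$. We show that $s\sqrt n\le4d$. Since $\sqrt n\le d$, this gives $h\sqrt n\le(8s+7)\sqrt n\le39d$. We may assume $s,n\ge1$.

*Step 1: edge-disjoint cycles.* Take $n+1$ cells at pairwise distances at least $8s$. The balls of radius $4s-1$ about them are disjoint. Keep $n$ of these cells whose balls miss the unbounded cell, and call them *centres*.

Let $c$ be a centre and $0\le t<4s$. Delete the ball of radius $t$ about $c$ from the link graph, and consider the component containing the unbounded cell. This component and its complement are both connected. By planar duality, the edges of $H$ between them form a cycle $\gamma_{c,t}$.

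The disc $D_{c,t}$ bounded by $\gamma_{c,t}$ contains $c$ and grows with $t$. Each edge of $\gamma_{c,t}$ separates cells at distances $t$ and $t+1$ from $c$. Hence all these cycles are edge-disjoint. For each centre, divide its cycles into four *blocks* of $s$ consecutive cycles.

For distinct centres $c,c'$, we cannot have both $c'\subseteq D_{c,4s-1}$ and $c\subseteq D_{c',4s-1}$. Indeed, follow a path from the unbounded cell until it first meets one of the two balls. It can be continued to the centre of that ball without meeting the other.

*Step 2: an auxiliary polynomial.* Choose a point $x_c$ in each centre $c$, and let $\eta>0$ be smaller than the distance from these points to $H$. For a block $B$ and a polynomial $Q$, define
$$\pi_B(Q)=\max\Big\{0,\ \max_{\gamma\in B,\ |v|\le\eta}\ \min_{x\in\gamma}Q(x+v)\Big\}.$$
Put $k=\lceil\sqrt{2n}\rceil$, so that $2\le k\le2\sqrt n$ and $(k-1)^2<2n$. The polynomials of degree at most $2k$ form a space of dimension $(k+1)(2k+1)>4n$. The $4n$ functions $\pi_B(Q)-\pi_B(-Q)$ are odd and continuous. By the Borsuk–Ulam theorem they have a common zero $Q\ne0$.

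Call $B$ *mixed* if $\pi_B(Q)=\pi_B(-Q)>0$. If $B$ is not mixed, then $Q$ has a zero on $\gamma+v$ for every $\gamma\in B$ and every $|v|\le\eta$.

*Step 3: fewer than $3n$ blocks are mixed.* From each mixed block choose a translated cycle on which $Q>0$ and one on which $Q<0$. Perturb $Q$, keeping all these signs, so that it defines a nonsingular projective curve of degree $2k$.

The two cycles chosen from a block of $c$ are disjoint and both enclose $x_c$, so they are nested. The perturbed curve has an oval that separates them. The area inside this oval lies strictly between the areas of two discs of the block. Different blocks of $c$ therefore give different ovals. These ovals all enclose $x_c$, so all but one of them enclose another oval.

Ovals from different centres are also different. A common one would enclose both $x_c$ and $x_{c'}$, which would give the two inclusions excluded in Step 1. By (F1), the number of mixed blocks is at most $n+(k-1)(k-2)+1<3n$.

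*Step 4: counting intersections.* Return to the unperturbed $Q$. For generic $v$ with $|v|\le\eta$, the polynomial $Q(x+v)$ is coprime to $f$ and vanishes at no vertex of $H$. It has a zero on each cycle of each block that is not mixed. There are at least $sn$ such cycles, and they are edge-disjoint. Bézout's theorem gives $sn\le2kd\le4d\sqrt n$. ∎

## 4. A Hierarchy of Discs

In this section $H$ is a connected plane graph without loops, together with one extra edge running from a vertex to infinity. We assume that $D\ge1$ and
$$\rho(H)\le D,\qquad \sum_v\mathrm{val}(v)^2\le D^2,\tag{1}$$
where the sum now runs over all vertices.

A *disc* is a closed topological disc that contains a vertex, and whose boundary avoids the vertices and crosses the edges transversally. Its *perimeter* is the number of these crossings. A *star disc* is a small disc around a single vertex.

Put $b=2^9$ and $M=210(b+b^3)$. Choose $J$ with $D<b^J\le bD$, and let $r_j=b^{J-j}$.

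**Proposition 1.** *There is a rooted tree of discs, with levels between $0$ and $J$, with the following properties.*

1. *The root contains all vertices. A disc that is not a leaf has at most $M$ children. They are disjoint, lie in its interior, and together contain all its vertices.*
2. *There are at most $b^2D^2/r_j^2$ discs of level $j$, each of perimeter at most $br_j$.*
3. *A leaf of level $j$ is a star disc whose vertex has valence at least $r_j$.*

*Proof.* Call a vertex *large at level $i$* if its valence is at least $r_i$. No vertex is large at level $0$, and all are large at level $J$.

*Weights.* For $1\le i\le J$, choose a maximal set $X_i$ of cells with pairwise distances at least $r_i$. Charge each cell of $X_i$ to a vertex on its boundary. Charge a further $\lceil\mathrm{val}(v)/r_i\rceil$ to each vertex $v$ that is large at level $i$. Let $c_i(v)$ be the total charge of $v$, and put
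$$w_j(v)=\sum_{i>j}b^{-3(i-j)}c_i(v).$$
By (1),
$$\sum_vc_i(v)\le4D^2/r_i^2,\qquad\sum_vw_j(v)\le D^2/r_j^2.\tag{2}$$
We write $c_i(\Delta)$ and $w_j(\Delta)$ for the sums over the vertices in a disc $\Delta$.

We build the tree from the top. Every non-leaf $\Delta$ of level $j$ will have perimeter at most $15r_j$ and contain no vertex that is large at level $j$. Moreover, it will be a star disc or satisfy $w_j(\Delta)\le1$. By (2), a large round disc can serve as the root.

A star disc becomes a leaf as soon as its vertex is large. Until then it receives a smaller star disc as its only child. Now let $\Delta$ be any other disc of level $j$. Write $r=r_{j+1}$, $c=c_{j+1}(\Delta)$ and $w=w_{j+1}(\Delta)$.

*Step 1: a shallow forest of cells.* Collapse the outside of $\Delta$ to a vertex $\omega$. This gives a connected graph on the sphere, with $\mathrm{val}(\omega)\le15br$. Every cell is within distance $r$ of a cell incident with $\omega$ or of a cell of $X_{j+1}$ that lies in $\Delta$.

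Let $R$ consist of these cells of $X_{j+1}$ and every $r$-th cell around $\omega$. Then $|R|\le c+15b$, and the dual graph has a spanning forest of depth at most $2r$ rooted at $R$. Call the edges dual to this forest *forest edges*.

*Step 2: reducing valences.* At every vertex $v$, including $\omega$, divide the half-edges into $\lceil\mathrm{val}(v)/r\rceil$ groups of at most $r$ consecutive ones. Near $v$, merge the members of each group, one at a time, into a single new edge ending at $v$. For a group of one, simply subdivide the edge.

The cells are unchanged. New vertices have valence at most three, and each new edge stands for at most $r$ parallel pieces of edges of $H$. Call $\omega$ and the vertices that are large at level $j+1$ *big*. All other vertices of $H$ now have valence one.

*Step 3: cutting into pieces.* Deleting the forest edges leaves a connected spanning subgraph with $|R|$ cells. We cut its edges in four rounds.

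- Cut $|R|-1$ edges so that a spanning tree remains.
- Cut all edges at big vertices. There are at most $c+15b$ of them. Apart from the big vertices, the components are now trees with valences at most three.
- Root these trees. Repeatedly take a lowest vertex whose subtree has $w_{j+1}$-weight greater than $1$, cut all edges at it, and set that subtree aside. This takes at most $3w$ cuts. Every component is now a single vertex or has weight at most $1$.
- In each component other than a big vertex, consider the subtree spanning the cut half-edges, and cut all edges at its branch points. There are fewer branch points than cut half-edges, so the total number of cuts grows by a factor of at most $7$.

Call the resulting components, other than $\omega$, *pieces*. There are at most $210(b+c+w)$ pieces. Each piece other than a big vertex is incident with between one and three cut half-edges.

*Step 4: the children.* Discard the pieces that contain no vertex of $H$. Give a star disc to each piece that is a single vertex.

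For any other piece, start with a thin disc around it. Suppose that two consecutive half-edges leaving the disc are the two ends of one forest edge. This edge cuts off a single cell, and we absorb the edge and the cell into the disc. Repeat as long as possible. The discs of different pieces remain disjoint and avoid $\omega$.

Between consecutive cut half-edges, the boundary of the final disc follows a walk without backtracking in the dual forest. Such a walk has length at most $4r$. After the merging of Step 2 is undone, the perimeter is therefore at most $3r+3\cdot4r=15r$.

The children that are not leaves thus have the required properties. The leaves have perimeter less than $r_j=br$.

*Counting.* We have $c+w=b^3w_j(\Delta)\le b^3$, so $\Delta$ has at most $M$ children. Let $n_j$ be the number of discs of level $j$. By (2),
$$n_{j+1}\le210\,(bn_j+5D^2/r_{j+1}^2).$$
Thus $a_j=n_jr_j^2/D^2$ satisfies $a_0\le b^2$ and $a_{j+1}\le a_j/2+1050$. Hence $a_j\le b^2$ for all $j$. ∎

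## 5. Nets and Their Doubles

### 5.1 Nets

A *net* is a plane graph with three kinds of special points: *ends* of valence one, *crossings* of valence four, and marked points called *pins*. A pin has valence $2m$ for some $m\ge1$, its *multiplicity*. All other points have valence two. The *size* of a net $N$ is
$$\|N\|=\#\{\text{crossings}\}+\sum_{\text{pins}}m^2 .$$

A net $N\subseteq N'$ is a *subnet* of $N'$ if two conditions hold.

- Every pin of $N'$ is a pin of $N$ with the same multiplicity. Any further pins of $N$ have multiplicity one and lie at non-special points of $N'$.
- At every crossing of $N'$, the net $N$ has a crossing, passes straight through, or is absent.

A *double* of $N$ is obtained by replacing every edge with two parallel copies. A crossing becomes a $2\times2$ grid of crossings. At a pin all copies run into the pin, so its multiplicity doubles. We may also insert finitely many *twists*, which are crossings between the two copies of an edge. A double with $k$ twists has size $4\|N\|+k$.

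To *smooth* a crossing is to replace it with two disjoint arcs, in either of the two possible ways.

### 5.2 Good Curves

The *conditions* of a net are the following linear functionals on polynomials: the value at each crossing, and the Taylor coefficients of order less than $m$ at each pin of multiplicity $m$. There are at most $\|N\|$ of them.

**Definition 2.** A *good curve* of degree $e$ is a net $\Gamma$ that is the real zero set of a polynomial $F$ of degree $e$ such that:

1. $F$ is irreducible over $\mathbb C$ and has no real zeros at infinity;
2. crossings are ordinary double points, pins of multiplicity $m$ are ordinary $m$-fold points, and all other points of $\Gamma$ are nonsingular;
3. the conditions of $\Gamma$ are linearly independent on the polynomials of degree at most $e-1$.

**Lemma 1.** *Let $\Gamma$ be a good curve of degree $e$. Let $V$ be the space of polynomials of degree at most $e$ on which all its conditions vanish.*

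1. *Evaluations at points chosen in prescribed arcs of $\Gamma$ can be added to the conditions, preserving independence in degree $e-1$, as long as the total number is at most $e(e+1)/2$.*
2. *The common zeros of $V$ in $\mathbb R^2$ are exactly the crossings and pins. Members of $V$ realize every linear part at a crossing, and every homogeneous part of degree $m$ at a pin of multiplicity $m$.*

*Proof.* (1) If there are fewer than $e(e+1)/2$ functionals, they all vanish on some nonzero polynomial of degree at most $e-1$. As $F$ is irreducible, this polynomial has finitely many zeros on $\Gamma$. Evaluation at any other point is independent of the previous functionals.

(2) Let $z$ be neither a crossing nor a pin. Take an affine function $\ell$ that vanishes at $z$ and at no crossing or pin. Choose $R$ of degree at most $e-1$ on which the conditions take the same values as on $1/\ell$. Then $1-\ell R$ lies in $V$ and is nonzero at $z$.

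At a pin, interpolate a monomial of degree $m-1$, with all other conditions zero, and multiply by an affine function vanishing at the pin. Crossings are treated in the same way, with $m=1$. ∎

**Lemma 2 (Doubling).** *Let $N$ be a subnet of a good curve $\Gamma$ of degree $e$, and let $N'$ be a double of $N$ with $k$ twists. Suppose that $\|\Gamma\|+\|N\|+k\le e^2/8$. Then $N'$ is equivalent to a subnet of a good curve $\Gamma'$ of degree $2e$ with $\|\Gamma'\|=\|N'\|$.*

*Proof.* By Lemma 1(1), we can slide the extra pins of $N$ slightly and make them pins of $\Gamma$, which remains good.

Call a crossing of $\Gamma$ *idle* if $N$ passes straight through it. Mark a short arc at the site of each required twist. Next to each idle crossing, also mark a short arc on a half-edge that $N$ does not use.

*Step 1: a parallel curve.* By Lemma 1(1), some $S\in V$ takes both signs on every marked arc; this requires at most $3e^2/8$ functionals in all. By Lemma 1(2) and Sard's theorem, a small change of $S$ in $V$ ensures that:

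- at each crossing, the linear part of $S$ vanishes on neither tangent;
- at each pin of multiplicity $m$, its part of degree $m$ vanishes on no tangent;
- all its other zeros on $\Gamma$ are simple.

For each crossing $q$, choose $L_q$ of degree at most $e-1$ with $L_q(q)=1$ and all other conditions zero. The derivative of a nondegenerate critical value under a perturbation is the value of the perturbation at the critical point. The implicit function theorem therefore gives numbers $a_q=O(\varepsilon^2)$ such that
$$F_\varepsilon=F+\varepsilon S+\sum_qa_qL_q$$
has a double point near every crossing. For small $\varepsilon\ne0$ it defines a good curve $\Gamma_\varepsilon$ with the same pins, because irreducibility and independence are open conditions.

In local coordinates in which $F=xy$ and $S=\alpha x+\beta y+\cdots$, the new crossing is at $-\varepsilon(\beta,\alpha)+O(\varepsilon^2)$. Since $\alpha\beta\ne0$, the two curves form a $2\times2$ grid there. At a pin, the tangents of $\Gamma_\varepsilon$ are close to those of $\Gamma$ and different from them. Elsewhere the curves cross transversally, once near each zero of $S$.

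Thus $\Gamma\cup\Gamma_\varepsilon$ is a double of $\Gamma$. It has a twist in every marked arc, and possibly many others.

*Step 2: independence is inherited.* We claim that the conditions of $\Gamma\cup\Gamma_\varepsilon$ are independent in degree $2e-1$.

Let a germ $g_p$ be given at each of its crossings and pins. By (F2), there is $R$ of degree at most $2e-2$ such that, locally,
$$g_p-R=u_pF_\varepsilon+u'_pF.$$
Choose polynomials $u,u'$ of degree at most $e-1$ such that $u$ agrees with the $u_p$ on the conditions of $\Gamma$, and $u'$ agrees with the $u'_p$ on those of $\Gamma_\varepsilon$. Then
$$R+uF_\varepsilon+u'F-g_p=(u-u_p)F_\varepsilon+(u'-u'_p)F.$$
The right side vanishes at every crossing. It vanishes to order at least $2m$ at a pin of $\Gamma$ of multiplicity $m$. This proves the claim.

*Step 3: choosing the smoothings.* Keep the grids at the crossings of $N$, and one twist at each required site.

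At an idle crossing, picture $N$ as horizontal, with the marked arc above. Smooth one twist in that arc so that it joins the two vertical copies by a cap. Smooth the four crossings of the grid so that both horizontal copies make a detour upwards. The upper copy goes round the cap. The lower copy goes along the left, top and right sides of the central square. The two detours are disjoint.

Smooth every other twist so as to leave two parallel arcs, and smooth the grids away from $N$ arbitrarily. The resulting net contains a copy of $N'$ and has no further crossings or pins.

*Step 4: realizing the smoothings.* Consider the polynomials of degree at most $2e$ that are close to $FF_\varepsilon$ and have the same multiplicities at the pins. By Step 2, the critical values near the crossings form part of a local coordinate system on this set. Make them zero at the crossings to be kept, and give the others the signs that produce the chosen smoothings.

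The polynomials so obtained have the required zero set, up to equivalence. They form a real manifold of codimension at most $\|N'\|<e^2$ in the space of polynomials of degree at most $2e$.

A reducible polynomial close to $FF_\varepsilon$ is a product of two complex polynomials of degree $e$. Such products form a variety of codimension $e^2$. We can therefore choose an irreducible member of our manifold arbitrarily close to $FF_\varepsilon$. Its conditions are independent by Step 2 and continuity, so it defines a good curve. ∎

## 6. The Sufficiency Theorem

**Theorem 4.** *Let $H$ be a nonempty plane graph without isolated vertices that satisfies (1). Then $H$ is equivalent to a subset of a good curve of degree $O(D)$, with every vertex of $H$ mapped to a pin.*

Join the components of $H$ by bridges attached at new vertices, subdivide all loops, and add an edge to infinity. This leaves the link graph unchanged and adds $O(D^2)$ to the sum in (1). After enlarging $D$ by a constant factor, we can apply Proposition 1.

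We first build a host net by repeated doubling and draw $H$ in it. The host has too many crossings for Lemma 2. We then show that the drawing needs only a few of them at each stage.

### 6.1 The Host

The building block is a fixed net $\Theta$, called a *twig*, which is grown from a directed arc in two steps.

First double the arc with $M+1$ twists. This creates a chain of $M$ lenses. Then double without twists. Each lens now has two parallel upper sides, with a thin cell between them. Delete a short open piece of the inner one. Of the two edges left by this deletion, call the one farther along the arc a *bud*. Call the leftmost of the four copies of the beginning of the arc the *stem*.

The net $\Theta$ is connected. Its $M$ buds lie in different bounded cells, and its stem lies in the unbounded cell. The buds and the stem are attached to different crossings.

Let $\lambda$ be an integer constant, to be fixed in Lemma 3, and put $\tau=9J+\lambda$. We define nets $\Omega_0,\dots,\Omega_\tau$, each a subnet of a double of the previous one. The net $\Omega_0$ is an arc, which serves as the bud of the root. At time $9j$, every disc $\Delta$ of level $j$ has a bud.

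- If $\Delta$ is a leaf, mark a pin on its bud at that time.
- Otherwise, wait seven steps. In the next two steps, grow a twig $\Theta_\Delta$ on the last part of the leftmost copy of the bud, directed towards its end. Assign distinct buds of $\Theta_\Delta$ to the children of $\Delta$.

No other twists or deletions are made.

In $\Omega_\tau$, the twig of a disc of level $j$ has been magnified by the factor $U_j=2^\lambda r_j/b$. Each edge has become a strip of $U_j$ parallel edges, and each crossing a square $U_j\times U_j$ grid. The stem consists of the leftmost $U_j$ edges of the strip coming from the parent. The pin of a leaf of level $j$ has multiplicity $2^\lambda r_j$.

### 6.2 Drawing the Graph in the Host

**Lemma 3.** *If $\lambda$ is a sufficiently large absolute constant, then $\Omega_\tau$ contains a copy of $H$, with the edge to infinity truncated, whose vertices are the pins. In the twig of a disc of level $j$, the crossings at which this copy turns lie on $O(1)$ diagonal segments, each with $O(r_j)$ grid points.*

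*Proof.* The *shell* of a non-leaf is the disc with the interiors of its children removed. It meets $H$ in disjoint arcs, of which there are $O(r_j)$ at level $j$.

Suppose that one of these arcs, together with part of a boundary circle, bounds a disc in the shell. Take an innermost such arc and push the circle across it. This lowers a perimeter and preserves Proposition 1. It does not affect the leaves, since $H$ has no loops. So we may assume that there is no such arc.

Choose a base point off $H$ on the boundary of every disc. Group the arcs of a shell into maximal *bundles*, in which consecutive arcs bound a rectangle containing no other arc and no base point. The shell has at most $M+1$ boundary circles, so Euler's formula shows that there are $O(M)$ bundles. For the moment, replace each bundle with a single arc.

View $\Theta$ as a ribbon, made of a unit square for each crossing and a strip for each edge. Call the free ends of the stem and bud strips *ports*. Attach a small disc to the port of each bud assigned to a child, and draw a circle around the ribbon through the port of the stem. The surface between this circle and the small discs is homeomorphic to the shell. Choose an orientation-preserving homeomorphism that sends all ends of arcs into the ports and keeps the base points out of them.

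The ports lie in different cells of $\Theta$. Hence each component of the complement of the ribbon is a disc that meets the boundary of the surface in at most one arc. We can therefore push all our arcs into the ribbon. A further isotopy makes them straight in the strips and rectilinear in the squares.

Up to homeomorphism, there are only finitely many such systems of $O(M)$ arcs and base points. Fix one drawing for each. These drawings have $O(1)$ segments. There is also an absolute $\eta>0$ such that segments are longer than $\eta$, and are at distance more than $\eta$ from disjoint segments and from parallel sides of the squares.

Choose $\lambda$ so that a shell of level $j$ contains fewer than $\eta U_j/10$ arcs of $H$. We can then replace each drawn arc with its bundle, running on consecutive grid lines, and the bundles remain disjoint.

It remains to align the arcs at the ports. Use the margin of width $\eta$ in the square next to a port, and number its rows towards the port. The $i$-th arc from the left turns in the $i$-th row, runs to the $i$-th column, and leaves along that column. These routes are disjoint, and each bundle makes at most two further bends.

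At every port the arcs now occupy the leftmost edges, in the order fixed by the base point. So the drawings of adjacent shells fit together. At a leaf, the arcs continue to the pin in the correct cyclic order. The homeomorphisms of the shells glue to an equivalence between $H$ and the drawing.

Each bundle makes $O(1)$ bends, and the turning points of one bend lie on a diagonal segment. ∎

### 6.3 Proofs of Theorems 4 and 2

*Proof of Theorem 4.* Fix a time $t$ and put $u=2^{\tau-t}$. Call an edge of $\Omega_t$ *used* if the drawing of $H$ runs along one of its descendants in $\Omega_\tau$. A crossing of $\Omega_t$ in a completed twig becomes a $u\times u$ block of the final grid. Call it *active* if the drawing turns in that block.

Let $N_t$ consist of the used edges, small neighbourhoods in $\Omega_t$ of the active crossings and of the pins, and the twigs under construction.

In the block of an inactive crossing, all arcs of the drawing run straight. They all run in the same direction, because they are disjoint. So $N_t$ passes straight through such a crossing or misses it, and is a subnet of $\Omega_t$. The descendants of an inactive crossing are inactive. Hence $N_{t+1}$ is a subnet of a double of $N_t$, whose twists are those used to start new twigs. Let $k_t$ be their number.

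We estimate $\|N_t\|+k_t$. A disc of level $j$ contributes only if $t\ge9j$, that is, if $2^\lambda r_j\ge u$. A diagonal segment with $O(r_j)$ points meets $O(1+r_j/u)$ blocks. By Lemma 3, a non-leaf therefore contributes $O(r_j/u)$. A leaf with vertex $v$ contributes $(2^\lambda r_j/u)^2=O(\mathrm{val}(v)^2/u^2)$. Proposition 1 and (1) give
$$\|N_t\|+k_t=O\Big(\sum_{j:\ 2^\lambda r_j\ge u}\frac{D^2}{r_j^2}\cdot\frac{r_j}{u}+\frac{D^2}{u^2}\Big)=O\Big(\frac{D^2}{u^2}\Big)=O(4^t).$$
The sum is geometric, which is why no logarithmic factor appears.

Let $e_0$ be a large even constant. Let $\Gamma_0$ be the good curve $x^{e_0}+y^{e_0}=1$, which contains a copy of the arc $N_0$. We apply Lemma 2 repeatedly to obtain good curves $\Gamma_t$ of degree $2^te_0$, each having a copy of $N_t$ as a subnet. This is possible because $\|\Gamma_t\|=4\|N_{t-1}\|+k_{t-1}$, so that
$$\|\Gamma_t\|+\|N_t\|+k_t=O(4^t),$$
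with a constant independent of $e_0$. For large $e_0$ this is at most $(2^te_0)^2/8$.

The curve $\Gamma_\tau$ contains the drawing of $H$, and its degree is $2^\lambda b^Je_0=O(D)$. ∎

*Proof of Theorem 2.* Suppress the vertices of valence two, keeping one on each component that is a circle. There are at most $\rho(H)^2$ such components, so (1) holds with $D=2\kappa(H)$. Apply Theorems 3 and 4. ∎

### 6.4 From Plane Graphs to Regions

The curve of Theorem 4 has many arcs besides those of $H$. To define a region exactly, we apply the theorem to a spine of the region, and then thicken the spine.

Let $K$ be a plane graph and $\Pi$ a set of its vertices. The *thickening* of $(K,\Pi)$ replaces each edge with a thin strip and each vertex outside $\Pi$ with a small disc. At $p\in\Pi$ the strips taper to $p$ and meet only there. The thickening is well defined up to equivalence.

**Lemma 4.** *Every region $A$ is equivalent to the thickening of a pair $(K,\Pi)$, where $K$ has no isolated vertices and satisfies (1) with $D=O(\kappa(\partial A))$.*

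*Proof.* Let $\Pi$ be the set of points of $\partial A$ of valence at least four. Separate the sectors of $A$ at these points. This gives one compact disc with holes, $W$, for each component of the interior of $A$. The copies of the points of $\Pi$ are marked on the boundaries.

Inside each $W$, draw a circle parallel to each boundary circle, and join every marked point to the adjacent circle. Connect the new circles by disjoint arcs in the pattern of a tree. The area between them becomes an open disc, which we call *central*. Finally, delete a short open arc from one of the new circles. The surface $W$ is a regular neighbourhood of the resulting graph.

Let $K$ be the union of these graphs. Then $A$ is a thickening of $(K,\Pi)$, and the cells of $K$ correspond to the exterior components of $A$.

Map each exterior component to its cell, and each interior component to the cell containing its central disc. This map is onto, and it sends linked components to equal or adjacent cells. Hence $\rho(K)\le\rho(\partial A)$.

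Valences at $\Pi$ are halved, and the other vertices have valence at most three. Their number is at most a constant times the number of marked points and boundary circles. There are at most $\sigma(\partial A)^2$ marked points, and at most $\rho(\partial A)^2$ boundary circles without a marked point. ∎

**Proposition 2.** *Let $\Gamma$ be a good curve of degree $e$. Let $K\subseteq\Gamma$ be a plane graph without isolated vertices whose vertices are pins, and let $\Pi$ be a set of its vertices. There is a polynomial $f$ of degree $O(e)$ such that $\{f\le0\}$ is equivalent to the thickening of $(K,\Pi)$ and has boundary $\{f=0\}$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Part 1 follows from Theorem 3. For part 2, apply Lemma 4, Theorem 4 and Proposition 2 in turn. ∎

## 7. Further Discussion and Related Works

### 7.1 Consequences for the Representation of Regions

As far as topology is concerned, Boolean operations save at most a constant factor in degree.

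**Corollary 1.** *Suppose that a nonempty bounded region is defined by a Boolean combination of inequalities in nonzero polynomials whose degrees sum to $d$. Then it is equivalent to a region $\{f\le0\}$ with $\deg f=O(d)$.*

*Proof.* The product of the polynomials vanishes on the boundary, so $\kappa\le42d$. Apply Theorem 1(2). ∎

When the boundary has only double points, the link graph is all that matters.

**Corollary 2.** *Suppose that every point of $\partial A$ has valence at most four. Then the least degree of an inequality defining a region equivalent to $A$ is $\Theta(\rho(\partial A))$. If the link graph has $n$ nodes, all within distance $\ell$ of the unbounded component, this degree is $O(\sqrt{n\ell})$.*

*Proof.* By Euler's formula, there are no more points of valence four than bounded cells. So $\sigma\le4\rho$, and Theorem 1 applies.

If $P_h\ge2$, then $h\le2\ell$. The balls of radius $\lceil h/2\rceil-1$ about $P_h$ separated nodes are disjoint, and each has at least $h/2$ nodes. Hence $h^2P_h\le2nh\le4n\ell$. ∎

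The tree model of [20] does not have this property. A closed ring of $k\ge3$ touching discs has the same tree as an annulus, but its least degree is $\Theta(\sqrt k)$.

The formula is also easy to evaluate. Any maximal set of cells with pairwise distances at least $h$ has size between $P_{2h-1}$ and $P_h$. Greedy choices therefore give $\rho$ within a factor of two. So the least degree can be approximated within a constant factor in polynomial time, given the boundary as an embedded graph.

### 7.2 Related Works

The closest earlier construction is that of Santos [15], described in the introduction. It treats double points and is exact in the worst case. Our bound allows all valences and is within a constant factor for each individual structure.

Orevkov and Kharlamov [13] showed that nonsingular curves of degree $d$ have $\exp(\Theta(d^2))$ isotopy types. In [9] they measured the effect of Arnold's inequalities on this count. For raster images, Alam et al. [1] showed that $O(n\ell)$ pixels suffice to represent an $\ell$-outerplanar graph with $n$ vertices, which parallels the last bound in Corollary 2.

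Several of our tools have classical sources. Finding an auxiliary polynomial by the Borsuk–Ulam theorem goes back to Stone and Tukey [16], and was developed by Guth and Katz [8]. Section 4 adapts the shortest-path separators of Lipton and Tarjan [11] and their Voronoi form [12]. Routing a graph through a tree of grids comes from VLSI layout [5].

Perturbing the square of a curve is the method of Wiman [18], and the independent smoothing of double points is due to Brusotti [6]. Step 2 of Lemma 2 supplies the extension needed here, in which many points of high multiplicity are kept while double points are smoothed.

## 8. Conclusion

Up to a constant factor, the least degree in which the topological structure of a bounded semi-algebraic region can be defined depends on two things: the packing numbers of its link graph and the valences of its boundary points.

The constant in our upper bound is very large, and we have not bounded the coefficients of the polynomials. Both would need attention before the construction could be used in practice. We also leave open whether a similar formula holds for regions in three dimensions.

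## Appendix A. Proof of Proposition 2

Let $F$ define $\Gamma$. Let $\Sigma$ be the set of crossings and pins, and $m_q$ the multiplicity of $F$ at $q\in\Sigma$. Independence of the conditions gives $\sum m_q=O(e^2)$.

At each point of $(\Sigma\cap K)\setminus\Pi$, add to $K$ a short piece of every half-edge of $\Gamma$ that $K$ does not use. This does not change the thickening. Let $Y$ be the set of the $O(e^2)$ new ends. Define $s=+1$ on the enlarged $K$, and $s=-1$ on the rest of $\Gamma$.

*Step 1: a polynomial with the right signs.* Let $X,g,L,E$ be as in (F4). By (F3), some real rational function $\varphi$ on $X$ has sign $s$ at all but finitely many real points. For an integer $n$, write
$$\operatorname{div}\varphi+nL-E=Y'+B+\overline B.$$
Here $Y'$ is the sum of the real points at which the left side has an odd coefficient, $B$ is a divisor on $X(\mathbb C)$, and the bar denotes conjugation. The divisor $Y'$ consists of $Y$ and some points over $\Sigma$, so its degree is $O(e^2)$. We can therefore choose $n=O(e)$ with $\deg B\ge2g$.

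The system $|B|$ has no base points, and $X(\mathbb R)$ has real dimension one. So a generic member $B+\operatorname{div}\psi$ contains no real point. By (F4), $\varphi\psi\overline\psi$ is the restriction of a real polynomial $G_1$ of degree $O(e)$.

This polynomial has sign $s$ on $\Gamma\setminus(\Sigma\cup Y)$ and simple zeros at $Y$. Along each branch at $q\in\Sigma$, it vanishes to order at most $m_q$.

*Step 2: adjusting at the crossings and pins.* Let $T$ be the sum of the squares of a basis of the space $V$ of Lemma 1. Then $T>0$ off $\Sigma$. At a pin of multiplicity $m$, it vanishes to order exactly $2m$, both in the plane and along each branch.

For $q\in\Sigma\setminus\Pi$, choose $L_q$ of degree at most $e-1$ with $L_q(q)=1$ and all other conditions zero. For small $\delta>0$, put
$$G=G_1T^2+\delta\sum_{q\in\Sigma\setminus\Pi}s(q)L_q^6 .$$

Let $p\in\Pi$ have multiplicity $m$. Along each branch at $p$, the first term has order at most $5m$ and the second has order at least $6m$. In the plane, $G$ vanishes at $p$ to order at least $4m$.

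It follows that the zeros of $G$ on $\Gamma$ are the points of $\Pi$ and one simple zero near each point of $Y$. After moving the ends in $Y$ slightly, we have $\Gamma\cap\{G\ge0\}=K$.

*Step 3: thickening.* Let $\widehat F=F\cdot(1+x^2+y^2)^k$, where $k=O(e)$ is large enough that $2\deg\widehat F>\deg G$. Put
$$f=\widehat F^{\,2}-\varepsilon G .$$
For small $\varepsilon>0$, the set $\{f\le0\}$ lies in an arbitrarily small neighbourhood of $K$. We describe it locally.

Where $G>0$, it is given by $|\widehat F/\sqrt G|\le\sqrt\varepsilon$. This is a strip along an edge, and a regular neighbourhood of the star of half-edges at an ordinary singular point. At a point of $Y$, the functions $\widehat F$ and $G$ are local coordinates, and the strip ends in a parabolic cap.

Finally, let $p\in\Pi$ have multiplicity $m$. Near $p$, outside small sectors around the tangents, $f$ is positive except at $p$. For a given branch, take affine coordinates $(t,y)$ at $p$ with the branch transverse to $t=0$, and substitute $y=tz$. Since the tangent is simple, $t$ and $w=\widehat F/t^m$ are analytic coordinates near its direction. In these coordinates,
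$$f=t^{2m}\big(w^2-\varepsilon t^{2m}\chi(t,w)\big),$$
where $\chi=G/t^{4m}$ is analytic and $\chi(t,0)$ has order at most $m$.

The bracket is strictly convex in $w$, and its minimum is
$$-\varepsilon t^{2m}\chi(t,0)+O(\varepsilon^2t^{4m}).$$
For small $t\ne0$, this has the sign of $-G$ on the branch. So $\{f\le0\}$ has a strip tapering to $p$ along each half-edge of $K$, and nothing along the other half-edges.

In every case $f$ vanishes exactly on the boundary of the set described. These local descriptions together give the thickening of $(K,\Pi)$, and $\deg f=O(e)$. ∎
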